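# Optimal LLBoost: Exact Gains and Validation Thresholds for Last Layer Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

LLBoost improves a trained model by drawing $T$ random perturbations orthogonal to the training features and keeping the one with the best validation accuracy. Its existing guarantee says that one perturbation lowers the generalization error by order $1/d$ with constant probability. This does not show that a finite validation set finds the good perturbation, and it leaves open whether another sampling scheme does better.

We settle both questions in the same Gaussian model, with a training set proportional to the dimension $d$, any growing sub-exponential $T$, and any number $m$ of validation points. With high probability, optimally tuned LLBoost lowers the generalization error by $(F+o(1))\,2\log T/d$ for an explicit $F\in(0,1)$. No sampler that ignores the validation set does better. The factor $F$ passes from 0 to 1 at $m\asymp d^{3/2}/\sqrt{\log T}$ under selection by accuracy, and at $m\asymp d$ under selection by squared loss. We then give a sampler that uses unlabeled validation features and attains the largest possible gain, $2\log T/d$, whenever $m/\log T\to\infty$. We prove that this condition is necessary.

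## 1 Introduction

Perturbing a trained network at random and keeping the best copies is an inexpensive alternative to re-training (1; 2). LLBoost (1) perturbs only the last layer, in directions that leave the training predictions unchanged. Its main theorem concerns over-parameterized regression with $n$ Gaussian examples in dimension $d$. It states that one random perturbation of the minimum norm solution gains at least $(1-n/d)/d$ in expected generalization error, with probability between a positive constant and $1/2$. The algorithm itself must pick one of $T$ perturbations using $m$ validation points, and that step is not analyzed. The paper closes by asking for provably better sampling schemes.

In this work, we determine the test performance of the perturbation that is actually returned, and we optimize it over sampling schemes.

The following intuition explains why selection is hard. The useful perturbations have norm $\gamma\asymp\sqrt{\log T/d}$, and the test accuracies of two random ones typically differ by $\gamma/\sqrt d$. Each changes the predicted class of a fraction of order $\gamma$ of all points, so its validation accuracy carries noise of order $\sqrt{\gamma/m}$. The signal exceeds the noise only when $m\gtrsim d/\gamma\asymp d^{3/2}/\sqrt{\log T}$.

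Our contributions are the following:

1. We compute the gain of LLBoost, including the leading constant, as a function of the radius, $T$ and $m$. With enough validation data it is $(2+o(1))\log T/d$ with probability tending to 1.

2. We prove that the uniform sampler, at an explicit radius, is asymptotically optimal among all samplers that ignore the validation set. Competing candidates may be dependent and have different norms.

3. We present LLFlip, which also selects by accuracy and preserves training predictions. It lowers the validation size needed for the full gain from $m\gg d^{3/2}/\sqrt{\log T}$ to $m\gg\log T$, which is optimal.

## 2 Related Work

Random search around pre-trained weights has recently been studied for large models. (2) found that selecting and ensembling Gaussian perturbations yields large gains, and (3) reproduced such gains by perturbing only the outputs. (4) showed that the best of $T$ Gaussian perturbations gains an amount proportional to $\sqrt{2\log T}$ on a linear objective that is evaluated exactly.

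The closest earlier analysis comes from evolution strategies, since LLBoost resembles one step of a $(1,T)$ strategy. (5) derived the progress rate of this strategy on the sphere when evaluations are corrupted by independent Gaussian noise. Our function $f_p$ in Theorem 1 has the form of that progress rate. (6) gave a rigorous one-step analysis on noiseless convex quadratics. These works fix a Gaussian sampler. In our setting the noise comes from one shared validation set, so its size and correlations depend on the candidates, and a sampler could try to exploit them. We derive this noise and show that it cannot be exploited. The noiseless ceiling $2\log T/d$ and our proof of Theorem 2(b) follow the classical sphere covering argument of source coding (7).

Empirical accuracy is known to fluctuate locally like a Brownian field. This underlies the cube-root rate of the maximum score estimator (8), which (9) studied in growing dimension. Our proofs use Lindeberg replacement with a smoothed maximum (10; 11), Gaussian comparison (12), and Talagrand's positivity principle (13). Reading off an observable from the slope of a tilted maximum is also a standard device from spin glasses. To our knowledge, the $d^{3/2}$ threshold, the optimality over samplers with a finite validation set, and LLFlip are new.

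## 3 Preliminaries and Method

**Noiseless Regression.** Weights are row vectors. The training matrix $X\in\mathbb R^{d\times n}$ and the validation matrix $\tilde X=[x_1,\dots,x_m]\in\mathbb R^{d\times m}$ have independent standard normal entries. The label of $x$ is $w^*x$ and its class is $\operatorname{sign}(w^*x)$. We draw $w^*$ independently and uniformly from the unit sphere, so that a sampler cannot have it built in. LLBoost and LLFlip commute with rotations, so their guarantees also hold for every fixed unit $w^*$.

Let $y=w^*X$, let $\widehat w=yX^\dagger$ be the minimum norm solution, and let $P=I-XX^\dagger$. Perturbations lie in $V=\{v:vX=0\}$, which has dimension $k=d-n$ and contains $e=w^*-\widehat w$. A perturbation $v$ reduces the generalization error by
$$Z(v)=\|\widehat w-w^*\|^2-\|\widehat w+v-w^*\|^2=2\langle v,e\rangle-\|v\|^2 .$$
Throughout, $d\to\infty$, the validation size $m=m(d)\ge1$ is arbitrary, and
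$$n/d\to\theta\in(0,1),\qquad T\to\infty,\qquad \log T=o(d).$$
We write $\ell=\sqrt{2\log T}$, $\omega=\|\widehat w\|$ and $\rho=\|e\|=\sqrt{1-\omega^2}$. The standard normal tail is $\bar\Phi$.

**Samplers and Selection.** A sampler produces candidates $v_1,\dots,v_T\in V$. It is *oblivious* if it uses only $(X,y)$ and independent randomness. It is *label-free* if it may also use $\tilde X$. LLBoost is the oblivious sampler $v_t=\gamma z_tP$, where the $z_t$ are independent and uniform on the unit sphere.

We consider two rules for choosing the winner $\hat t$, with ties going to the lowest index:

- Rule $p=1$ maximizes the validation accuracy of $\operatorname{sign}((\widehat w+v_t)x)$, as in (1).
- Rule $p=2$ minimizes the validation squared loss.

The *efficiency* of the procedure is
$$\eta=\frac{Z(v_{\hat t})}{2\log T/d}.$$

The expected maximum of at most $T$ centered Gaussians with variances at most $\sigma^2$ is at most $\sigma\ell$. For $T$ independent standard normals it is $(1+o(1))\ell$. We also use the following two known results.

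**Lemma 1** (Theorem 1.2 of (12)). *Let $G,G'$ be Gaussian vectors with at most $T$ coordinates and equal means. If $|\mathbb E(G_t-G_{t'})^2-\mathbb E(G'_t-G'_{t'})^2|\le\delta$ for all $t,t'$, then $|\mathbb E\max_tG_t-\mathbb E\max_tG'_t|\le\sqrt{\delta\log T}$.*

**Lemma 2** (Positivity principle, Theorem 1 of (13)). *For every $\epsilon>0$ there is $K_\epsilon<\infty$ such that the unit sphere in any dimension carries a random field $R$ with the following properties. Given some auxiliary random variables, $R$ is centered Gaussian with variances at most $K_\epsilon^2$. For every probability measure $\nu$ on the sphere, the probability measure $d\nu_R\propto e^{R}d\nu$ satisfies*
$$\mathbb E\,\nu_R^{\otimes2}\{(u,u'):\langle u,u'\rangle\le-\epsilon\}\le\epsilon .$$

**Method Overview.** Each candidate of LLFlip (Algorithm 1) reverses the predicted class of $j$ confidently classified validation points and leaves the other validation predictions unchanged. Confident mistakes are rare, but each one reveals a large component of $e$. We choose $j$ small enough that some candidate reverses only mistakes.

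---

**Algorithm 1** LLFlip, with confidence level $h\ge2$

1: $a\leftarrow\widehat w\tilde X$; $\;Q\leftarrow P\tilde X$; $\;\mathcal C\leftarrow\{i:\rho h\le|a_i|\le\rho(h+1)\}$
2: $q_h\leftarrow\bar\Phi(h+1)$; $\;j\leftarrow\lfloor\log T/\log(4/q_h)\rfloor$
3: **if** $|\mathcal C|<j$ **then return** $\widehat w$
4: **for** $t\leftarrow1$ to $T$ **do**
5: $\quad J_t\leftarrow$ a uniformly random $j$-element subset of $\mathcal C$
6: $\quad c_{t,i}\leftarrow-(1+1/h)\,a_i\mathbf 1\{i\in J_t\}$ for $i\le m$
7: $\quad v_t\leftarrow c_t(Q^\top Q)^{-1}Q^\top$
8: **return** the $\widehat w+v_t$ with the highest validation accuracy

---

**Remarks.** For $m\le k$, the matrix $Q^\top Q$ is almost surely invertible, $v_tX=0$, and $v_t\tilde X=c_t$. Validation labels enter only through the accuracies in line 8.

## 4 Theoretical Results

In this section we show the following:

1. Selection on a large validation set behaves like selection under a correlated Gaussian noise field.
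2. Under this noise, no arrangement of candidates beats an orthogonal one. This gives the exact gain and the optimality of LLBoost.
3. LLFlip is optimal among label-free samplers.

Given the training data, $e$ is uniform on the sphere of radius $\rho$ in $V$. We therefore write $e=\rho g/\|g\|$, where $g$ is a standard Gaussian vector in $V$, independent of $\tilde X$ and of the candidates. Define
$$u_t=\frac{\sqrt d}{\ell}\,v_t,\qquad \xi_t=\langle u_t,g\rangle,\qquad \tau_1=\frac{\pi(d-n)\sqrt n}{2m\sqrt{\log T}},\qquad \tau_2=\frac{d-n}{m}.$$
For rule $p$, set $\alpha=(1+\tau_p)^{-1/2}$ and $\beta=\sqrt{\tau_p}\,\alpha$, so that $\alpha^2+\beta^2=1$. Let $W$ be a centered Gaussian vector, independent of $g$, with
$$\mathbb E(W_t-W_{t'})^2=2\big(\|u_t-u_{t'}\|/\sqrt2\big)^p .$$
This is a multiple of Lévy's Brownian field for $p=1$ and a linear field for $p=2$.

**Proposition 1.** *Suppose $\liminf m/d>0$, and condition on the training data and the candidates of an oblivious sampler. There are scores $H_t$, maximized by $\hat t$, such that for every sequence of nonempty sets $S\subseteq\{t:\|u_t\|\le3\}$ and every fixed $s\in\mathbb R$,*
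$$\max_{t\in S}(H_t+s\xi_t)=\Psi_S(s)+o_P(\ell),\qquad \Psi_S(s):=\mathbb E\max_{t\in S}\Big[(\alpha+s)\xi_t+\beta W_t-\tfrac{\alpha\ell}{2}\|u_t\|^2\Big].$$

The proof is in Appendix B. The slope of $\Psi_S$ at 0 controls the alignment $\xi_{\hat t}$ of the winner. The next proposition, proved in Appendix C, bounds this slope for every configuration on a sphere.

**Proposition 2.** *Let $(u_t)$ be at most $T$ unit vectors, with $\xi$ and $W$ as above, and let $\phi(a)=\mathbb E\max_t(a\xi_t+\sigma W_t)$. Uniformly over the vectors, over $\sigma\ge0$, and over $0\le a_0\le a_1\le6$,*
$$\phi(a_1)-\phi(a_0)\le\ell\Big(\sqrt{a_1^2+\sigma^2}-\sqrt{a_0^2+\sigma^2}+o(1)\Big).$$

Together these give our main result.

**Theorem 1.** *Select by rule $p\in\{1,2\}$, and let*
$$f_p(b,\tau)=\frac{2b^2}{\sqrt{b^2+\tau b^p}}-b^2,\qquad F_p(\tau)=\max_{b>0}f_p(b,\tau).$$

*(a) For any $b=b(d)\in(0,2]$, LLBoost with radius $\gamma=b\sqrt{2\log T/(d-n)}$ has $\eta=f_p(b,\tau_p)+o_P(1)$.*

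*(b) Every oblivious sampler has $\eta\le F_p(\tau_p)+o_P(1)$.*

*(c) We have $F_2(\tau)=1/(1+\tau)$, attained at $b=(1+\tau)^{-1/2}$. If $r\in(0,1)$ is the unique solution of $(1-r^2)(3-r^2)=2r\tau$, then*
$$F_1(\tau)=\tfrac14r^2(1+r^2)(3-r^2),\qquad\text{attained at } b=\tfrac12r(3-r^2).$$

**Remarks.** Both functions $F_p$ decrease from 1 to 0, and both optimal values of $b$ lie in $(0,1)$. Under selection by accuracy, LLBoost therefore reaches efficiency 1 when $m\gg d^{3/2}/\sqrt{\log T}$. When $m\ll d^{3/2}/\sqrt{\log T}$, every oblivious sampler has efficiency at most $o_P(1)$.

The radius matters. The choice $\gamma=1/\sqrt d$ of (1) corresponds to $b\to0$ and has efficiency $o_P(1)$. The choice $b=1$ is optimal with unlimited validation data, but it harms the model once $\tau_p$ stays above a constant greater than 3.

Theorem 3 of (1) averages the error over $X$, whereas $Z$ is the realized gain. Its special case also needs a correction. For $\gamma=1/\sqrt d$ and $\epsilon=1/d$, its event is that the perturbation has cosine at least $1/\sqrt d$ with $w^*$, rather than the printed $1/(2\sqrt d)$. The limiting probability is thus $\bar\Phi(1)\approx0.16$, and the quoted value $0.31$ corresponds to $\epsilon=0$.

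The proof of Theorem 1 is in Appendices D and E. For $m\gtrsim d$, we group the candidates by norm and apply the two propositions to each group. The candidates of LLBoost are nearly orthogonal, which makes the slope bound an equality. For $m=o(d)$, the validation set sees too little of $e$ for an oblivious sampler to benefit.

The next theorem, proved in Appendix F, shows that unlabeled validation features remove this obstacle.

**Theorem 2.** *(a) If $m/\log T\to\infty$ and $m=o(d)$, then LLFlip with a fixed $h\ge2$ has*
$$\eta\ge\frac{h^2-1}{2\log(4/\bar\Phi(h+1))}-o_P(1).$$
*If $h\to\infty$ sufficiently slowly, then $\eta\to1$ in probability.*

*(b) Consider any label-free sampler and any rule that selects a candidate using the training and validation data. Then $\eta\le1+o_P(1)$. If $m\le C\log T$ for a constant $C$, then $\eta\le\frac C2(1-e^{-2/C})+o_P(1)$, and this constant is less than 1.*

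**Remarks.** The condition $m=o(d)$ costs nothing, since LLFlip can be run on only $\min\{m,\lceil\sqrt{d\log T}\rceil\}$ of the validation points. Hence a label-free sampler can attain efficiency 1 if and only if $m/\log T\to\infty$.

Both theorems also describe test accuracy. If $\Delta$ is the increase in test accuracy, they remain true with $\eta$ replaced by $\pi\sqrt{n(d-n)}\,\Delta/\log T$ (Appendix A).

## 5 Discussion

We computed the gain of LLBoost under selection on a finite validation set, and we answered the sampling question of (1) for test performance. Among oblivious samplers the uniform sphere is already optimal, and only its radius needs to change. Among label-free samplers, LLFlip attains the full gain with the smallest possible order of validation data.

Our results are asymptotic, assume isotropic Gaussian features, and compare procedures that select one of $T$ candidates. Re-training on the validation labels is outside this class and can gain more. The bound for LLFlip converges slowly in $h$, and we report no experiments. Extending Theorem 1 to anisotropic features and several classes remains open.

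## References

(1) *LLBoost: Last Layer Perturbation to Boost Pre-trained Neural Networks.* Manuscript.

(2) Y. Gan and P. Isola. Neural thickets: diverse task experts are dense around pretrained weights. arXiv:2603.12228, 2026.

(3) N. Dufour, E. Gardès, A. Dravid, P. Pérez and L. Landrieu. Rethinking neural thickets without weight perturbations. arXiv:2610.40649, 2026.

(4) I. Piontkovskaia and S. Nikolenko. Recoverable but not stationary: local linear structures in weights and activations. arXiv:2606.10929, 2026.

(5) H.-G. Beyer. *The Theory of Evolution Strategies.* Springer, 2001.

(6) Y. Akimoto, A. Auger and N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. arXiv:1608.04813, 2016.

(7) D. Sakrison. A geometric treatment of the source encoding of a Gaussian random variable. *IEEE Trans. Inform. Theory* 14, 1968.

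(8) J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.

(9) D. Mukherjee, M. Banerjee and Y. Ritov. Optimal linear discriminators for the discrete choice model in growing dimensions. arXiv:1903.10063, 2019.

(10) S. Chatterjee. A simple invariance theorem. Preprint, 2005.

(11) V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2013.

(12) S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

(13) D. Panchenko. A note on Talagrand's positivity principle. *Electron. Commun. Probab.* 12, 2007. arXiv:0708.2453.

# Appendix

## A Basic Estimates

Since $\omega^2\sim\mathrm{Beta}(n/2,k/2)$, we have $\omega^2\to\theta$ in probability. We condition on the training data throughout, and also on the candidates when the sampler is oblivious. It suffices to treat arbitrary deterministic sequences of these objects with $\omega^2\to\theta$. All claims concern convergence in probability, so we may pass to subsequences.

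Let $\kappa=\rho\sqrt d/\|g\|=1+o_P(1)$. The efficiency of candidate $t$ is
$$\eta_t:=dZ(v_t)/\ell^2=2\kappa\,\xi_t/\ell-\|u_t\|^2. \tag{A.1}$$
Since $2T\bar\Phi(\ell)\le1/\ell$, every label-free sampler satisfies, with probability tending to 1,
$$|\xi_t|\le\ell\|u_t\|\quad\text{for all }t. \tag{A.2}$$

Two linear classifiers disagree on a Gaussian point with probability equal to their angle divided by $\pi$. The test accuracy of $\widehat w+v$ is therefore
$$\mathrm{acc}(v)=1-\frac1\pi\arccos\frac{\omega^2+\langle v,e\rangle}{\sqrt{\omega^2+\|v\|^2}}.$$
Assume (A.2) and $\kappa=1+o(1)$. If $\|u_t\|\le3$, then $\langle v_t,e\rangle$ and $\|v_t\|^2$ are $O(\ell^2/d)$. Taylor expansion gives, uniformly in such $t$,
$$\mathrm{acc}(v_t)-\mathrm{acc}(0)=\frac{Z(v_t)}{2\pi\omega\rho}+O(\ell^4/d^2). \tag{A.3}$$
If $\|u_t\|>3$, then $\eta_t<0$. In that case also $\mathrm{acc}(v_t)<\mathrm{acc}(0)$, because for large $d$
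$$2\omega^2\langle v_t,e\rangle+\langle v_t,e\rangle^2\le\big(\tfrac23\kappa\omega^2+\kappa^2\ell^2/d\big)\|v_t\|^2<\omega^2\|v_t\|^2 .$$

All upper bounds in Theorems 1 and 2 are nonnegative. In Theorems 1(a) and 2(a), the winner has $\|u_{\hat t}\|\le3$ with probability tending to 1. The statement about test accuracy after Theorem 2 follows.

## B Proof of Proposition 1

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be i.i.d. centered vectors indexed by a set $S$ with $|S|\le T$, and let $G$ be a centered Gaussian vector. Suppose that for some $\delta\in(0,1]$ and all $t,t'$,*
$$|Y_{1,t}|\le\delta/\ell,\qquad m\mathbb EY_{1,t}^2\le C,\qquad \big|m\mathbb E(Y_{1,t}-Y_{1,t'})^2-\mathbb E(G_t-G_{t'})^2\big|\le\delta .$$
*For any $a\in\mathbb R^S$, the variable $M=\max_t(a_t+\sum_iY_{i,t})$ satisfies*
$$|\mathbb EM-\mathbb E\max_t(a_t+G_t)|\le C'\delta^{1/3}\ell,\qquad \operatorname{Var}M\le C',$$
*where $C'$ depends only on $C$.*

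*Proof.* Let $\lambda=\ell\delta^{-1/3}$ and $L(x)=\lambda^{-1}\log\sum_te^{\lambda(a_t+x_t)}$. Then
$$0\le L(x)-\max_t(a_t+x_t)\le\delta^{1/3}\ell/2 .$$
Let $\mu_t\propto e^{\lambda(a_t+x_t)}$ be probability weights. The third derivative of $s\mapsto L(x+sz)$ is $\lambda^2$ times the third central moment of $z_t$ under weights proportional to $\mu_te^{\lambda sz_t}$. By Jensen's inequality applied to the normalizing constant, its absolute value is at most
$$8\lambda^2\sum_{t,t'}\mu_t\mu_{t'}|z_t|^3e^{\lambda s(z_t-z_{t'})}.$$

Let $s\in[0,1]$, and note that $\lambda\delta/\ell\le1$. For $z=Y_i$,
$$\mathbb E|z_t|^3e^{\lambda s(z_t-z_{t'})}\le e^2C\delta/(m\ell).$$
For a centered Gaussian $z$ with the same covariance, Cauchy–Schwarz bounds this expectation by $\sqrt{15}\,e^4(\mathbb Ez_t^2)^{3/2}\le\sqrt{15}\,e^4C\delta/(m\ell)$.

Replace the $Y_i$ by such Gaussians one at a time, with $x$ the sum of the other summands. Taylor terms of order at most two cancel in expectation. So $\mathbb EL$ changes in total by $O(\lambda^2C\delta/\ell)=O(C\delta^{1/3}\ell)$. Lemma 1 compares the resulting Gaussian vector with $G$, which proves the first claim.

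For the variance, let $t^*$ attain $M$. Let $M^{(i)}$ be the maximum after $Y_i$ is replaced by an independent copy $Y_i'$. Then $(M-M^{(i)})_+\le|Y_{i,t^*}-Y'_{i,t^*}|$, and the Efron–Stein inequality gives
$$\operatorname{Var}M\le\sum_i\mathbb E(M-M^{(i)})_+^2\le\mathbb E\max_t\sum_iY_{i,t}^2+C.$$
Put $B=\delta^2/\ell^2$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_iY_{i,t}^2/B)\le e^{2C/B}$. The last expected maximum is therefore at most $B\log T+2C\le\frac12+2C$. $\square$

*Proof of Proposition 1 for $p=1$.* Condition on a value of $g$ satisfying (A.2) and $|\kappa-1|\le\delta_d$. Here $\delta_d\to0$ slowly enough that this event has probability tending to 1. The estimates below are uniform in such $g$ and in $t,t'\in S$.

Let $I_{i,t}$ be the indicator that $\widehat w+v_t$ classifies $x_i$ correctly, minus the same indicator for $\widehat w$. Set
$$H_t=c\sum_iI_{i,t},\qquad c=\frac{\alpha\pi\omega\rho d}{m\ell}.$$
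By (A.1) and (A.3),
$$\mathbb E[H_t\mid g]=\alpha\big(\xi_t-\ell\|u_t\|^2/2\big)+o(\ell).$$

The unit vector along $\widehat w+v_t$ is $(\widehat w+v_t)/\omega+O(\ell^2/d)$. So the angle between two perturbed classifiers is $\|v_t-v_{t'}\|/\omega+O(\ell^2/d)$. The variable $(I_{i,t}-I_{i,t'})^2$ indicates their disagreement, and the means of the $I_{i,t}$ are $O(\ell^2/d)$. Hence
$$\operatorname{Var}(I_{i,t}-I_{i,t'}\mid g)=\frac{\ell}{\pi\omega\sqrt d}\big(\|u_t-u_{t'}\|+o(1)\big).$$
This also holds with $I_{i,t'}$ and $u_{t'}$ replaced by 0. Moreover,
$$\frac{mc^2\ell}{\pi\omega\sqrt d}=\alpha^2\,\frac{\pi\omega\rho^2d^{3/2}}{m\ell}=\sqrt2\,\beta^2(1+o(1)).$$
In particular, $c^2\ell^2=O(\ell\sqrt d/m)\to0$.

Lemma 3 therefore applies to $Y_{i,t}=c(I_{i,t}-\mathbb E[I_{i,t}\mid g])$ and $G=\beta W$, with bounded $C$ and $\delta\to0$. It gives
$$\max_{t\in S}(H_t+s\xi_t)=\mathbb E_W\max_{t\in S}\Big[(\alpha+s)\xi_t+\beta W_t-\tfrac{\alpha\ell}2\|u_t\|^2\Big]+o_P(\ell).$$
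The expectation on the right is a $3(1+|s|)$-Lipschitz function of $g\in V$ with mean $\Psi_S(s)$. By the Gaussian Poincaré inequality it has bounded variance, which completes the proof. $\square$

*Proof for $p=2$.* Let $\widehat\Sigma=m^{-1}P\tilde X\tilde X^\top P$. Candidate $t$ reduces the mean validation loss by $2\langle v_t,e\widehat\Sigma\rangle-v_t\widehat\Sigma v_t^\top$. Let $H_t$ be $\alpha d/(2\ell)$ times this quantity.

For $v_t\neq0$, the ratio $mv_t\widehat\Sigma v_t^\top/\|v_t\|^2$ is $\chi^2_m$. Since $\log T=o(m)$, a union bound gives $v_t\widehat\Sigma v_t^\top=(1+o_P(1))\|v_t\|^2$ uniformly in $t$.

Put $\bar e=e/\rho$ and $\chi=\sum_i(\bar ex_i)^2\sim\chi^2_m$. Decomposing each $Px_i$ along $\bar e$ and its orthogonal complement gives
$$e\widehat\Sigma=\frac\chi m\,e+\frac{\rho\sqrt\chi}{m}\big(g'-\langle g',\bar e\rangle\bar e\big)=(1+o_P(1))\,e+(1+o_P(1))\frac{\rho}{\sqrt m}\,g',$$
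where $g'$ is a standard Gaussian vector in $V$ independent of $g$, and the $o_P(1)$ terms are scalars. Take $W_t=\langle u_t,g'\rangle$. Applying (A.2) to both $g$ and $g'$, we obtain uniformly on $S$
$$H_t=\alpha\xi_t+\beta W_t-\alpha\ell\|u_t\|^2/2+o_P(\ell).$$
The Poincaré inequality in $(g,g')$ completes the proof. $\square$

## C Proof of Proposition 2

*Proof.* Write $q=\langle u_t,u_{t'}\rangle$, so that $\mathbb E(W_t-W_{t'})^2=2(1-q)^{p/2}$. The function $1-(1-q)^{p/2}$ is a power series in $q$ with nonnegative coefficients summing to 1. It is therefore a covariance kernel with unit variances and the same increments as $W$. By Lemma 1, we may assume that $W$ has this covariance. Then
$$\phi(a)\le\ell\sqrt{a^2+\sigma^2}.$$

Fix $\epsilon>0$ and let $\lambda=\ell/\sqrt\epsilon$. Take $R$ from Lemma 2, independent of $(\xi,W)$, and define
$$\Lambda(a)=\frac1\lambda\,\mathbb E\log\sum_t\exp\big(\lambda(a\xi_t+\sigma W_t)+R(u_t)\big).$$
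Keeping only the index that maximizes $a\xi_t+\sigma W_t$ gives a lower bound. Bounding the sum by $T$ times its largest term gives an upper bound. Thus
$$\phi(a)\le\Lambda(a)\le\phi(a)+(\log T+K_\epsilon\ell)/\lambda. \tag{C.1}$$

Let $[\,\cdot\,]$ denote the average over indices $t,t'$ drawn independently with weights proportional to the summands in $\Lambda(a)$. Put $D=\mathbb E[1-q]$. Gaussian integration by parts gives
$$\Lambda'(a)=\mathbb E[\xi_t]=\lambda aD,\qquad \mathbb E[W_t]=\lambda\sigma\,\mathbb E\big[(1-q)^{p/2}\big].$$

Let $q_-=\max\{-q,0\}$. On $[-1,1]$ we have $(1-q)^{p/2}\ge1-q-q_-$. Lemma 2, applied conditionally on $(\xi,W)$, gives $\mathbb E[q_-]\le2\epsilon$. Therefore
$$\lambda(a^2+\sigma^2)D-2\lambda\sigma^2\epsilon\le\mathbb E[a\xi_t+\sigma W_t]\le\phi(a)\le\ell\sqrt{a^2+\sigma^2}.$$
For $a>0$, this yields
$$\Lambda'(a)\le\frac{\ell a}{\sqrt{a^2+\sigma^2}}+2\lambda\epsilon a .$$
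Integrate from $a_0$ to $a_1$ and use (C.1). The claimed inequality follows with additive error at most $37\sqrt\epsilon\,\ell+K_\epsilon\sqrt\epsilon$. Divide by $\ell$, let $T\to\infty$, and then let $\epsilon\to0$. $\square$

## D Small Validation Sets

Suppose $m=o(d)$, and consider any label-free sampler and any selection rule based on the training and validation data. Let $\Pi$ project onto the span of $Px_1,\dots,Px_m$. Put $\bar v_t=v_t/\|v_t\|$, with $\bar v_t=0$ if $v_t=0$, and let $\zeta=\sqrt d\,\langle\bar v_{\hat t},e\rangle/\ell$. Then
$$\eta=2\|u_{\hat t}\|\zeta-\|u_{\hat t}\|^2\le\zeta^2. \tag{D.1}$$

The validation labels depend on $e$ only through $e\Pi$. Condition on $\tilde X$, $e\Pi$ and all auxiliary randomness. The winner is then fixed, while $e-e\Pi$ is uniform on a sphere of radius at most 1 in a space of dimension $k-m$. Thus $\mathbb E\langle\bar v_{\hat t},e-e\Pi\rangle^2\le1/(k-m)$, and
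$$|\zeta|\le\frac{\sqrt d}{\ell}\max_t|\langle\bar v_t,e\Pi\rangle|+o_P(1). \tag{D.2}$$

*Proof of Theorem 1(a, b) when $m=o(d)$.* For an oblivious sampler, $e\Pi$ is independent of the candidates, and its law is invariant under rotations of $V$. Applying (A.2) to its direction gives
$$\max_t|\langle\bar v_t,e\Pi\rangle|\le(1+o_P(1))\,\|e\Pi\|\,\ell/\sqrt k .$$
Since $\mathbb E\|e\Pi\|^2=\rho^2m/k\to0$, we get $\zeta=o_P(1)$. Part (b) follows from (D.1), because $F_p\ge0$.

For LLBoost, $\|u_{\hat t}\|=b+o_P(1)$ by (E.1) below, so $\eta=-b^2+o_P(1)$. Here $\tau_p\to\infty$, so $f_p(b,\tau_p)=-b^2+o(1)$ as well. $\square$

## E Proof of Theorem 1

For LLBoost, $u_t=b\sqrt{d/k}\,z_tP$. Write $z_t=g_t/\|g_t\|$ with independent standard Gaussian vectors $g_t$. For $t\ne t'$, each of $\|g_t\|^2/d$, $\|g_tP\|^2/k$ and $\|(g_t+g_{t'})P\|^2/(2k)$ deviates from 1 by a fixed amount with probability $e^{-\Omega(d)}$. Since $T^2=e^{o(d)}$, we have for every $m$
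$$\max_{t,t'}\big|\langle u_t,u_{t'}\rangle-b^2\mathbf 1\{t=t'\}\big|=o_P(1). \tag{E.1}$$

By Appendix D and passage to subsequences, we may now assume $\liminf m/d>0$. Define
$$\psi_b(s)=\sqrt{(\alpha+s)^2b^2+\beta^2b^p},\qquad\text{so that}\qquad 2\psi_b'(0)-b^2=f_p(b,\tau_p).$$
If $\hat t\in S$, then $\hat t$ maximizes $H$ on $S$. On this event, Proposition 1 gives
$$s\,\xi_{\hat t}\le\max_{t\in S}(H_t+s\xi_t)-\max_{t\in S}H_t=\Psi_S(s)-\Psi_S(0)+o_P(\ell). \tag{E.2}$$

*Proof of (a).* Pass to a subsequence along which $b$ and $\alpha$ converge. If $b\to0$, then $f_p(b,\tau_p)\to0$, and $\eta=o_P(1)$ by (A.1) and (A.2).

Otherwise, take $S=\{1,\dots,T\}$. By (E.1), the increments of $(\alpha+s)\xi+\beta W$ between distinct indices have variance $2\psi_b(s)^2+o(1)$. Comparison with independent Gaussians through Lemma 1 gives
$$\Psi_S(s)=\ell\big(\psi_b(s)-\alpha b^2/2+o(1)\big).$$
Apply (E.2) at $s$ and at $-s$, for fixed $s>0$:
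$$\frac{\psi_b(0)-\psi_b(-s)}{s}-o_P(1)\le\frac{\xi_{\hat t}}{\ell}\le\frac{\psi_b(s)-\psi_b(0)}{s}+o_P(1).$$
The limit of $\psi_b$ is positive and smooth near 0. Letting $s\downarrow0$ gives $\xi_{\hat t}/\ell=\psi_b'(0)+o_P(1)$, and (A.1) proves the claim. $\square$

*Proof of (b).* Fix $\delta\in(0,1)$. By (A.1) and (A.2), with probability tending to 1, every candidate with $\|u_t\|\le\delta$ or $\|u_t\|>3$ has $\eta_t\le3\delta$. Partition the others into at most $3/\delta$ shells
$$S_b=\{t:b<\|u_t\|\le\min\{b+\delta,3\}\},\qquad b\in\{\delta,2\delta,\dots\}\cap(0,3).$$

Fix a nonempty shell and $s\in[0,1]$, and move each of its vectors radially to norm $b$. In the definition of $\Psi_{S_b}(s)$, the means change by $O(\delta\ell)$ and the increment variances change by $O(\delta)$, with absolute constants. By Lemma 1, $\Psi_{S_b}(s)$ changes by $O(\sqrt\delta\,\ell)$.

After the move, the mean is constant on the shell. Proposition 2 with $a_0=\alpha b$, $a_1=(\alpha+s)b$ and $\sigma=\beta b^{p/2}$ therefore gives
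$$\Psi_{S_b}(s)-\Psi_{S_b}(0)\le\ell\big(\psi_b(s)-\psi_b(0)+O(\sqrt\delta)+o(1)\big).$$
For $s\ge0$ we have $\psi_b(s)\ge\min\{b,b^{p/2}\}$, and hence $\psi_b''(s)\le b^2/\psi_b(s)\le6$. Take $s=\delta^{1/4}$ in (E.2). On the event $\hat t\in S_b$,
$$\xi_{\hat t}/\ell\le\psi_b'(0)+O(\delta^{1/4})+o_P(1).$$
By (A.1), on this event $\eta\le f_p(b,\tau_p)+O(\delta^{1/4})+o_P(1)$. The number of shells does not grow with $d$, so
$$\eta\le F_p(\tau_p)+O(\delta^{1/4})+o_P(1).$$
Since $\delta$ is arbitrary, (b) follows. $\square$

*Proof of (c).* For $p=2$, we have $f_2=2b/\sqrt{1+\tau}-b^2$, which gives the claim. For $p=1$, put $r=\sqrt{b/(b+\tau)}$, which increases from 0 to 1 with $b$. Then $f_1=2br-b^2$ and
$$\frac{\partial f_1}{\partial b}=3r-r^3-2b=\frac{2r^2}{1-r^2}\left(\frac{(1-r^2)(3-r^2)}{2r}-\tau\right).$$
The fraction in parentheses decreases strictly from $\infty$ to 0, so there is a unique maximizer. It satisfies $b=r(3-r^2)/2$, and substitution gives $F_1$. $\square$

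## F Proof of Theorem 2

*Proof of (b).* By (A.1) and (A.2), with probability tending to 1 we have $\eta_t\le2\kappa\|u_t\|-\|u_t\|^2\le\kappa^2$ for all $t$. This is the first claim.

For the second claim we may assume $m=\lceil C\log T\rceil$, since extra points can be ignored. Given $\tilde X$ and the candidates, the direction of $e\Pi$ is uniform in an $m$-dimensional space. Also $\|e\Pi\|^2=(1+o_P(1))\,m/d$.

The squared cosine between this direction and a fixed direction in that space is $\mathrm{Beta}(\frac12,\frac{m-1}2)$. This law is stochastically smaller than $\mathrm{Beta}(1,\frac{m-1}2)$, so its tail at $x$ is at most $(1-x)^{(m-1)/2}$. Take $x=1-e^{-2/C_1}$ with $0<C_1<C$. The union bound over the candidates is $Te^{-(m-1)/C_1}\to0$. Hence (D.1) and (D.2) give
$$\eta\le\frac{m}{\ell^2}\big(1-e^{-2/C_1}\big)+o_P(1).$$
Since $m/\ell^2\to C/2$, letting $C_1\uparrow C$ proves the claim. $\square$

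*Proof of (a).* Fix $h$ and condition also on $e$. Let $r=e\tilde X$ be the vector of validation residuals. The variables $a_i\sim\mathcal N(0,\omega^2)$ and $r_i\sim\mathcal N(0,\rho^2)$ are all independent. Call $i$ a *mistake* if $a_i(a_i+r_i)<0$. Given $a_i$, this has probability $\bar\Phi(|a_i|/\rho)$, which is at least $q_h$ for $i\in\mathcal C$.

*The winner reverses only mistakes.* By the law of large numbers, with probability tending to 1, $|\mathcal C|$ is at least a constant multiple of $m$, and at least a fraction $3q_h/4$ of $\mathcal C$ consists of mistakes. Since $j=o(m)$, each $J_t$ then independently contains only mistakes with probability at least $(q_h/2)^j$. The choice of $j$ gives $T(q_h/2)^j\ge2^j\to\infty$. So some $J_t$ contains only mistakes with probability tending to 1.

Candidate $t$ reverses exactly the predictions in $J_t$. Its validation accuracy is therefore strictly increasing in the number of mistakes in $J_t$, and so $J_{\hat t}$ contains only mistakes.

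Write $c=c_{\hat t}$ and $A=\sum_{i\in J_{\hat t}}a_i^2\ge j\rho^2h^2\to\infty$. A mistake satisfies $-a_ir_i>a_i^2$. Therefore
$$\langle c,r\rangle\ge(1+1/h)A,\qquad \|c\|^2=(1+1/h)^2A. \tag{F.1}$$

*The gain of the winner.* Since $eQ=r$,
$$Z(v_{\hat t})=2c(Q^\top Q)^{-1}r^\top-c(Q^\top Q)^{-1}c^\top .$$
Decompose $Q^\top Q=B+r^\top r/\rho^2$, where $B$ is the Gram matrix of the components of the $Px_i$ orthogonal to $e$. It is an $m\times m$ Wishart matrix with $k-1$ degrees of freedom. It is independent of $(c,r)$, because $c$ depends only on $a$, $r$ and the sampler's randomness.

Since $m=o(k)$, the standard bounds on the singular values of a Gaussian matrix show that $E=kB^{-1}-I$ and $k(Q^\top Q)^{-1}-I$ have operator norm $o_P(1)$. As $\|r\|^2=O_P(m)$, the Sherman–Morrison formula gives
$$k(Q^\top Q)^{-1}r^\top=\frac{kB^{-1}r^\top}{1+rB^{-1}r^\top/\rho^2}=(1+o_P(1))(I+E)r^\top .$$

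The component of $Er^\top$ along $r$ contributes at most $\|E\|\,|\langle c,r\rangle|$ to $|cEr^\top|$. The orthogonal component has length $o_P(\sqrt m)$. Given $(c,r)$, its direction is uniform in $r^\perp$ by the rotation invariance of $B$, so it contributes $o_P(\|c\|)$. Combining these estimates with (F.1),
$$kZ(v_{\hat t})=(2+o_P(1))\langle c,r\rangle-(1+o_P(1))\|c\|^2+o_P(\|c\|)\ge\big(1-h^{-2}-o_P(1)\big)A .$$

Now $A\ge j\rho^2h^2$, $d\rho^2/k\to1$ and $j/\log T\to1/\log(4/q_h)$, which gives the stated bound. This bound tends to 1 as $h\to\infty$, because $\log(4/q_h)\sim h^2/2$. A diagonal argument gives $\eta\ge1-o_P(1)$ when $h\to\infty$ sufficiently slowly, and part (b) gives the matching upper bound. $\square$
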